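\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{On Near-MMSE Filtering with Smooth Strongly Log-Concave Noise in Polylogarithmic Time per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kalman filter has been identified with the primal-dual method of multipliers (PDMM) running over a growing chain graph. The identification relies on Gaussian noise, for which one vector and one matrix summarize the past. In this work, we study causal estimation over the same chain for non-Gaussian noise. We consider linear state-space models of dimension $n$ driven by independent zero-mean noise vectors, whose negative log-densities are known and have $L$-Lipschitz Hessians with eigenvalues in $[1,\kappa]$. The system matrices are arbitrary: no stability, observability, controllability or stationarity is assumed. We first show that a stretch of the chain can be converted in nearly linear time into a summary whose evaluation time is polylogarithmic in its length. We then obtain a randomized filter whose error covariance, at every time $t$, is at most $1+\epsilon$ times that of the minimum mean squared error (MMSE) estimator. Step $t$ takes $\poly(n,\kappa,L,1/\epsilon,\log 2t)$ exact arithmetic operations and evaluations of the log-densities and their derivatives. The memory is nearly linear in $t$.
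\end{abstract}

\section{Introduction}

Estimating the state of a dynamical system from a stream of noisy measurements is a basic task in tracking, control and signal processing. For a linear model driven by Gaussian noise, the task is solved by the Kalman filter \cite{Kalman60,KailathBook}, which combines three properties. It attains the minimum mean squared error (MMSE). Its cost per step is polynomial in the state dimension and does not grow with time. Finally, both statements hold for arbitrary time-varying system matrices, whether or not the model forgets its past.

Zhang, Kleijn and Heusdens \cite{ZKH17} view the state-space model as a chain graph that gains one node per time step. They show that, with suitable weighting matrices, the forward messages of the primal-dual method of multipliers (PDMM) \cite{Zhang18PDMM} are the Kalman estimates. They then ask how this picture extends to general convex functions and to nonlinear estimation. Two things are lost once the noise is not Gaussian. The MMSE estimate no longer minimizes the sum of the local functions, and the message passed along the chain is no longer a quadratic function.

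In the literature, methods for non-Gaussian noise give up at least one of the three properties. The Kalman filter itself is then only optimal among linear estimators. Gaussian and moment closures \cite{Masreliez75,Iwasaki26} refine it through an approximation that is repeated at every step. Particle filters have time-uniform error bounds under mixing conditions \cite{DelMoral01}, but may need exponentially many particles in the dimension \cite{Snyder08}, unless the model also has spatial decay of correlations \cite{Rebeschini15}. A sliding window is justified when the model forgets its past \cite{Whiteley21,Hamam22}. Sampling the whole trajectory afresh needs no such condition, but costs at least order $t$ at time $t$.

The simplest model without forgetting is a constant state measured in independent noise. There the Kalman filter asymptotically exceeds the MMSE by the product of the variance and the Fisher information of the noise, which equals one only for Gaussian noise. The closest earlier result that we know of concerns such constant states. Lee, Mangoubi and Vishnoi \cite{LMV19} sample from a sequence of log-concave posteriors of a fixed parameter with polylogarithmically many gradient evaluations per step, under concentration assumptions on the posteriors. Their setting has no dynamics, so the number of unknowns does not grow with time.

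In this work, we show that all three properties survive approximately for a natural class of non-Gaussian noise. Suppose the noise vectors are independent with zero mean, and their negative log-densities have $L$-Lipschitz Hessians with eigenvalues in $[1,\kappa]$. For arbitrary system matrices of dimension $n$, we construct a randomized filter whose error covariance is at most $1+\epsilon$ times the optimal one at every time $t$. It performs $\poly(n,\kappa,L,1/\epsilon,\log 2t)$ operations at step $t$, and it also samples from the posterior up to $\epsilon$ in expected total variation (Theorem~\ref{thm:main}). To our knowledge, no earlier filter for this class has a cost that is polynomial in $n$ and polylogarithmic in $t$ without a forgetting condition.

The construction rests on three observations. Firstly, a stretch of the chain interacts with the rest through at most $2n$ coordinates. In the metric of the Gaussian problem, these coordinates stay in a ball of moderate radius with high probability, however many measurements arrive later. Secondly, posterior samples drawn once for the centre of this ball can be moved to any other point of it, by a displacement whose Euclidean norm does not depend on the length of the stretch. Thirdly, such a displacement is large at only a few nodes. At all other nodes the response is nearly linear and can be tabulated in advance.

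We note that several ingredients come from other areas. Updating a Markov chain along basis vectors of all scales is the idea of multigrid Monte Carlo \cite{Goodman89}, and we analyze it with the theorem of \cite{ALZ24}. The displacement is built on the proximal sampler of \cite{LST21}. Relinearizing only the variables that have moved is used in incremental smoothing \cite{Kaess12}. Locating such variables with a linear sketch \cite{CCF02,Cormode05} is used in fast interior-point methods \cite{DLY21}. The schedule is the logarithmic method of \cite{Bentley80,Overmars81}.

The result is a statement about computational complexity. The polynomials have large degree, arithmetic is exact, and the memory is nearly linear in $t$. The dynamics remain linear, and noise with heavier than Gaussian tails is not covered.

The paper proceeds as follows. Section~\ref{sec:pre} defines the estimation problem and collects known results. Section~\ref{sec:blocks} decomposes the chain into blocks. Section~\ref{sec:summary} constructs the summary of a block. Section~\ref{sec:filter} presents the filter and the main theorem, and Section~\ref{sec:conclusion} concludes.

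\section{Problem Definition}
\label{sec:pre}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\Id$ for an identity matrix, and $\preceq$ for the semidefinite order. Total variation, relative entropy and the quadratic Wasserstein distance are denoted by $\TV$, $\KL$ and $W_2$. Densities and gradients on an affine subspace are taken along that subspace. The symbol $\poly(\cdot)$ stands for a polynomial with universal coefficients, which may change from line to line.

A \emph{block} is a set of nodes $I=[a,b)=\{a,\ldots,b-1\}$. It is \emph{dyadic} if $|I|$ is a power of two that divides $a$. A vector on $I$ has one component in $\mathbb{R}^n$ for every node of $I$.

\subsection{State-space model with non-Gaussian noise}

Let $z_0=0$ and, for $l\geq 0$,
\begin{align}
z_{l+1}=F_lz_l+G_l\omega_l,\qquad y_l=H_lz_l+J_l\omega_l. \label{equ:model}
\end{align}
All vectors lie in $\mathbb{R}^n$, after padding if necessary. The four matrices are deterministic and otherwise arbitrary. They are revealed together with $y_l$. The model of \cite{ZKH17} is the case where $\omega_l$ is standard Gaussian and contains the whitened process and measurement noise, and step $0$ draws the initial state.

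\begin{assumption}
\label{ass:curv}
The vectors $\omega_l$ are independent, have zero mean, and have densities proportional to $e^{-\psi_l}$, where $\psi_l\in C^2$ and $\Id\preceq\nabla^2\psi_l\preceq\kappa\,\Id$.
\end{assumption}

\begin{assumption}
\label{ass:lip}
There is $L\geq1$ such that $\|\nabla^2\psi_l(x)-\nabla^2\psi_l(x')\|\leq L\|x-x'\|$ for all $l$, $x$ and $x'$.
\end{assumption}

The constants $\kappa$ and $L$ are known. An \emph{operation} is an exact arithmetic operation or comparison on real numbers (including square root, exponential and logarithm), an access to memory, a uniform or Gaussian random draw, or an evaluation of $\psi_l$, $\nabla\psi_l$ or $\nabla^2\psi_l$ for a node seen so far.

At step $t$ the measurements $y=(y_0,\ldots,y_{t-1})$ are available. With $\omega=(\omega_0,\ldots,\omega_{t-1})$, we have $y=O\omega$ and $z_s=Z_s\omega$, $s\leq t$, for deterministic matrices $O$ and $Z_s$. The posterior of $\omega$ has density proportional to $\exp(-\sum_l\psi_l(\omega_l))$ on the affine space $\{\omega\,|\,O\omega=y\}$. Let $P_\cK$ be the orthogonal projector onto $\cK=\ker O$, and define
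\begin{align}
D_{s|t}=Z_sP_\cK Z_s^T,\qquad D^\star_{s|t}=E[\Cov(z_s|y)]. \nonumber
\end{align}
The matrix $D_{s|t}$ is the Kalman error covariance for standard Gaussian noise, and $D^\star_{s|t}$ is the error covariance of the MMSE estimator. Lemma~\ref{lem:known}(a) below gives
\begin{align}
\kappa^{-1}D_{s|t}\preceq D^\star_{s|t}\preceq D_{s|t}. \label{equ:sandwich}
\end{align}

Given $\epsilon\in(0,1)$, the objective is to compute an estimate $\hat z_s$ and a sample $\tilde z_s$ such that
\begin{align}
&E\big[(\hat z_s-z_s)(\hat z_s-z_s)^T\big]\preceq(1+\epsilon)D^\star_{s|t}, \label{equ:goal1}\\
&E\big[\TV\big(\mathrm{Law}(\tilde z_s|y),\mathrm{Law}(z_s|y)\big)\big]\leq\epsilon. \label{equ:goal2}
\end{align}
Probabilities refer to both the noise and the independent random draws of the algorithm. Causal estimation is the case $s=t$.

\subsection{Known results on log-concave distributions}

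The following lemma lists the external results that we use.

\begin{lemma}
\label{lem:known}
Let $X\sim\mu\propto e^{-U}$ on a $d$-dimensional affine space, where $U\in C^2$ has minimizer $x^\star$ and $\lambda\,\Id\preceq\nabla^2U\preceq\kappa\lambda\,\Id$.
\begin{enumerate}
\item[(a)] $\Var f(X)\leq\lambda^{-1}E\|\nabla f(X)\|^2$ for locally Lipschitz $f$, which needs only the lower bound on $\nabla^2U$. Also $(\kappa\lambda)^{-1}\Id\preceq\Cov X\preceq\lambda^{-1}\Id$ and $Ee^{\alpha^T(X-EX)}\leq e^{\|\alpha\|^2/2\lambda}$. Moreover, $E\nabla U(X)=0$, $E\|\nabla U(X)\|^2\leq\kappa\lambda d$ and $E\|X-x^\star\|^2\leq d/\lambda$.
\item[(b)] $W_2^2(\mu',\mu)\leq2\lambda^{-1}\KL(\mu'\|\mu)$ for every $\mu'$. If $\mu'\propto e^{-U'}$ with $U'\in C^1$, then
\[W_2^2(\mu',\mu)\leq\lambda^{-2}E_{\mu'}\|\nabla U-\nabla U'\|^2.\]
\end{enumerate}
In the remaining items $\lambda=1$.
\begin{enumerate}
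\item[(c)] $\KL(N(x,\Id/\kappa)\|\mu)\leq\frac d2\log\kappa+U(x)-U(x^\star)$.
\item[(d)] A Gibbs update picks one of $d$ orthonormal coordinates uniformly at random and resamples it from its conditional law under $\mu$. It multiplies the relative entropy with respect to $\mu$ by at most $1-1/(\kappa d)$.
\item[(e)] Let $x_{k+1}=x_k-h\nabla U(x_k)+\sqrt{2h}\,\xi_k$, with independent standard Gaussian $\xi_k$ and $h\leq1/(4\kappa^2)$. The law $\mu_k$ of $x_k$ satisfies
\[\KL(\mu_k\|\mu)\leq e^{-hk}\KL(\mu_0\|\mu)+8hd\kappa^2.\]
\end{enumerate}
\end{lemma}

Items (a)--(c) are classical, see \cite{BGL14,ChewiBook}. Item (d) is the main theorem of \cite{ALZ24}, and item (e) is Theorem~1 of \cite{VW19}.

\section{Decomposition of the Growing Chain Graph}
\label{sec:blocks}

In this section, we first define the message of a block. We then express the posterior through the messages of a few blocks. Finally, we show how to sample inside one block in nearly linear time.

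\subsection{The message of a block}

Consider a block $I=[a,b)$ and let $\psi_I(x)=\sum_{l\in I}\psi_l(x_l)$. We introduce three sets of noise vectors on $I$:
\begin{itemize}
\item $\cW_I$ contains those that, starting from $z_a=0$, produce zero measurements on $I$ and end at $z_b=0$.
\item $\cU_I$ contains those that produce zero measurements on $I$ from some $z_a$.
\item $\cA_I$ contains those that produce the observed measurements on $I$ from some $z_a$.
\end{itemize}
Then $\cW_I\subseteq\cU_I$ are subspaces and $\cA_I$ is a coset of $\cU_I$. On the space of pairs $(z_a,\omega_I)$ that produce zero measurements, the map to $(z_a,z_b)$ has kernel $\{0\}\times\cW_I$. Hence $\dim\cU_I\leq\dim\cW_I+2n$.

Let the at most $2n$ columns of $B_I$ be an orthonormal basis of $\cU_I\cap\cW_I^\perp$, chosen as a function of the system matrices only. Let $\bar\omega_I$ be the point of $\cA_I$ of least norm. Every $\omega_I\in\cA_I$ then has the orthogonal decomposition
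\begin{align}
\omega_I=\bar\omega_I+B_I\zeta+w,\qquad \zeta=B_I^T\omega_I,\quad w\in\cW_I. \label{equ:decomp}
\end{align}
The component $w$ affects neither the measurements nor $z_b$. We denote by $\cE_I$ the affine set of triples $(z_a,z_b,\zeta)$ for which $\bar\omega_I+B_I\zeta$ steers $z_a$ to $z_b$ and produces the observed measurements.

For each $\zeta$, let $\mu_I^\zeta\propto e^{-\psi_I}$ be the distribution on the slice $\cA_I^\zeta=\bar\omega_I+B_I\zeta+\cW_I$. The \emph{message} of the block is
\begin{align}
\Phi_I(\zeta)=-\log\int_{\cA_I^\zeta}e^{-\psi_I(x)}\,dx. \nonumber
\end{align}
For standard Gaussian noise it equals $\|\zeta\|^2/2$ plus a constant. In general,
\begin{align}
&\nabla\Phi_I(\zeta)=E_{\mu_I^\zeta}\big[B_I^T\nabla\psi_I\big], \label{equ:gradPhi}\\
&\Id\preceq\nabla^2\Phi_I\preceq\kappa\,\Id. \label{equ:hessPhi}
\end{align}
Indeed, differentiation under the integral gives (\ref{equ:gradPhi}) and $\nabla^2\Phi_I=E[B_I^T\nabla^2\psi_IB_I]-\Cov(B_I^T\nabla\psi_I)$, hence the upper bound. The lower bound follows from Pr\'ekopa's theorem that marginals of log-concave functions are log-concave, since the decomposition (\ref{equ:decomp}) is orthogonal.

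\begin{lemma}
\label{lem:algebra}
For a dyadic block $I$, one can compute $\bar\omega_I$, $B_I$, $\cE_I$ and an orthonormal basis of $\cW_I$ in $|I|\,\poly(n,\log2|I|)$ operations. Each basis vector is supported on a sub-block, and the lengths of these sub-blocks sum to at most $4n|I|\log_2(2|I|)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:algebra}.
\end{proof}

In particular, the orthogonal projector $\Pi_I$ onto $\cW_I$ can be applied in $|I|\,\poly(n,\log2|I|)$ operations.

\begin{remark}
Applying $\Pi_I$ is a decomposable quadratic optimization over a chain, the type of problem that PDMM solves by one forward and one backward computation when its weighting matrices are nonsingular \cite{ZKH17}. We eliminate the nodes in dyadic order instead, as in parallel Kalman smoothing \cite{Sarkka21}. This yields the basis in Lemma~\ref{lem:algebra}, and no matrix needs to be nonsingular.
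\end{remark}

\subsection{The posterior over a partition}

Let $I_1,\ldots,I_p$ be consecutive blocks that partition $[0,t)$, and put $d=2np$. Let $\mathbf B$ be the block-diagonal matrix formed by the $B_{I_j}$, and let $\zeta=(\zeta_1,\ldots,\zeta_p)=\mathbf B^T\omega$. Let $\cR$ be the affine set of those $\zeta$ for which there are states at the endpoints of the blocks, starting from $z_0=0$, such that the triple of every block $I_j$ lies in $\cE_{I_j}$.

\begin{lemma}
\label{lem:reduced}
Let Assumption~\ref{ass:curv} hold.
\begin{enumerate}
\item[(a)] Given $y$, the law of $\zeta$ is $\nu\propto e^{-\Phi}$ on $\cR$, where $\Phi(\zeta)=\sum_j\Phi_{I_j}(\zeta_j)$.
\item[(b)] If $s$ is an endpoint of one of the blocks, then $z_s$ is an affine function $z_s(\zeta)$ on $\cR$. For $\zeta,\zeta'\in\cR$, the vector $u=z_s(\zeta)-z_s(\zeta')$ satisfies $uu^T\preceq\|\zeta-\zeta'\|^2D_{s|t}$.
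\item[(c)] Under the prior, $E\|\zeta\|^2\leq d$ and $E\|\zeta\|^4\leq5d^2$.
\end{enumerate}
The set $\cR$ and the map $z_s(\cdot)$ can be computed from the sets $\cE_{I_j}$ in $\poly(n,p)$ operations.
\end{lemma}
\begin{proof}
By (\ref{equ:decomp}), $O\omega=y$ holds exactly when $\omega_{I_j}=\bar\omega_{I_j}+B_{I_j}\zeta_j+w_j$ with $\zeta\in\cR$ and arbitrary $w_j\in\cW_{I_j}$. Integrating out the $w_j$ gives (a).

The states at the endpoints do not depend on the $w_j$. Further, $u=Z_sx$ with $x=\mathbf B(\zeta-\zeta')\in\cK$, and $xx^T\preceq\|x\|^2P_\cK$. This gives (b).

The matrix $\mathbf B$ is deterministic and has at most $d$ orthonormal columns, while $E\omega=0$ and $\Cov\,\omega\preceq\Id$. Thus $E\|\zeta\|^2\leq d$. By Lemma~\ref{lem:known}(a), $\Var\|\zeta\|^2\leq4d$, which gives (c). The last claim is linear algebra in dimension $O(np)$.
\end{proof}

Item (c) takes the place of a forgetting condition. Later measurements may move the posterior of $\zeta_j$ and may sharpen it without limit, but on average they do not carry it far from the origin. It therefore suffices to know each message on a fixed ball.

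\subsection{Sampling inside a block}

Gibbs updates along the basis of Lemma~\ref{lem:algebra} are cheap on average, and they have no discretization bias. This leads to the following result.

\begin{lemma}
\label{lem:sampler}
Let Assumption~\ref{ass:curv} hold, and let $I$ be dyadic. Given $x^\circ\in\cA_I^0$, $c\geq0$, $\Theta\geq2$ and $\delta\in(0,1)$, there is a procedure that always stops within $|I|\,\poly(n,\kappa,1/\delta,\log(|I|\Theta))$ operations. If $\|\Pi_I\nabla\psi_I(x^\circ)\|\leq\Theta$, its output is within $\delta$ in total variation of the distribution on $\cA_I^0$ with density proportional to $\exp(-\psi_I(x)-\frac c2\|x-x^\circ\|^2)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sampler}.
\end{proof}

\section{Summarizing the Message of a Block}
\label{sec:summary}

In this section, we fix a dyadic block, drop the subscript $I$, and let $N=n|I|$. Both assumptions are in force. The goal is to evaluate $\nabla\Phi(\zeta)$ approximately for $\|\zeta\|\leq R$, where $R\geq1$, without reading the whole block. By (\ref{equ:gradPhi}), this calls for samples of $\mu^\zeta$. We draw samples of $\mu^0$ in advance and displace them.

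\subsection{Displacing a stationary chain}

For $h>0$ and $\tilde x\in\cA^\zeta$, let $Q^\zeta(\cdot|\tilde x)$ be the distribution on $\cA^\zeta$ with density proportional to $\exp(-\psi(x)-\|x-\tilde x\|^2/2h)$. With independent standard Gaussian vectors $\xi_k$, define
\begin{align}
&X_0\sim\mu^0,\qquad \tilde X_k=X_k+\sqrt h\,\Pi\xi_k, \nonumber\\
&X_{k+1}\sim Q^0(\cdot|\tilde X_k). \label{equ:chain}
\end{align}
This is the proximal sampler \cite{LST21}. Since $Q^0(\cdot|\tilde X_k)$ is the conditional law of $X_k$ given $\tilde X_k$, every $X_k$ has law $\mu^0$. Moreover, $X_k$ and $X_{k+1}$ are independent and identically distributed given $\tilde X_k$.

For $\gamma\in(0,1/2]$, we set
\begin{align}
&h=\min\Big\{\frac{\gamma}{2\kappa^2},\frac{\gamma^2}{8nL^2\log2N}\Big\}, \nonumber\\
&K=\Big\lceil\frac2h\log\frac1\gamma\Big\rceil,\qquad V=4\kappa R. \label{equ:params}
\end{align}
We also write $\Delta(x,v)=\nabla\psi(x+v)-\nabla\psi(x)$.

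\begin{lemma}
\label{lem:shift}
Let $\|\zeta\|\leq R$ and
\begin{align}
v_0=B\zeta,\qquad v_{k+1}=v_k-h\Pi q_k. \label{equ:shift}
\end{align}
Suppose that each $q_k$ is a function of $X_0,\ldots,X_k$ and of random variables independent of the chain (\ref{equ:chain}), and that
\begin{align}
\|q_k-\Delta(X_k,v_k)\|\leq\gamma\|v_k\|. \label{equ:qacc}
\end{align}
Then $\|v_k\|\leq V$ for all $k$. Furthermore, these variables can be coupled with some $X'\sim\mu^\zeta$ such that
\[\big(E\|X_K+v_K-X'\|^2\big)^{1/2}\leq4\gamma V.\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:shift}.
\end{proof}

The length of the block enters Lemma~\ref{lem:shift} only through $\log2N$. This is possible because the chain (\ref{equ:chain}) is exactly stationary, so that every error is proportional to the displacement rather than to $\sqrt N$.

\subsection{The nonlinear response is nearly sparse}

Let $\Sigma_k=\nabla^2\psi(X_k)$, which is block-diagonal, and let $\rho_k(v)=\Delta(X_k,v)-\Sigma_kv$. The component of $\rho_k(v)$ at node $l$ depends only on $v_l$ and vanishes at $v_l=0$. By Assumption~\ref{ass:lip}, its Jacobian has norm at most $L\|v_l\|$. Suppose that $\hat v$ satisfies, in every scalar coordinate $i$,
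\begin{align}
|\hat v_i-v_i|\leq\tau,\qquad |\hat v_i|\leq2|v_i|. \label{equ:decode}
\end{align}
Then the components of $\rho_k(\hat v)$ and $\rho_k(v)$ at node $l$ differ by at most $2L\|v_l\|\sqrt n\,\tau$. Hence
\begin{align}
\|\rho_k(\hat v)-\rho_k(v)\|\leq2L\sqrt n\,\tau\|v\|. \label{equ:rhoacc}
\end{align}
A sparse $\hat v$ with property (\ref{equ:decode}) can be recovered from a few linear measurements of $v$. The next lemma is a weak form of known results \cite{CCF02,Cormode05}, which we prove for completeness.

\begin{lemma}
\label{lem:sketch}
Let $\tau,\delta\in(0,1)$. There are a random matrix $S$ with $N$ columns and a decoder that maps $Sv$ to a vector $\hat v$, given as a list of its nonzero entries. The number of rows, the cost of drawing one column and the cost of decoding are at most $\poly(V,1/\tau,1/\delta,\log2N)$. For every fixed $v$ with $\|v\|\leq V$, (\ref{equ:decode}) holds with probability at least $1-\delta$.
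\end{lemma}
\begin{proof}
See Appendix~\ref{app:sketch}.
\end{proof}

\subsection{Construction of the summary}

We run (\ref{equ:shift}) with
\begin{align}
q_k=\Sigma_kv_k+r_k,\qquad r_k=\rho_k(\hat v_k), \nonumber
\end{align}
where $\hat v_k$ is decoded from $S_kv_k$ and $S_0,\ldots,S_K$ are independent copies of $S$. With $A_k=\Id-h\Pi\Sigma_k$, this gives
\begin{align}
v_k=A_{k-1}\cdots A_0B\zeta-h\sum_{j<k}A_{k-1}\cdots A_{j+1}\Pi r_j. \label{equ:linear}
\end{align}
Thus $v_k$ is a linear function of $\zeta$ and of the sparse vectors $r_j$, and it never has to be formed. Let $C_k=S_k$ for $k<K$, and let $C_K$ consist of the rows of $S_K$ and of $B^T\Sigma_K$. Only the short vectors $C_kv_k$ are needed.

The procedure is given in Table~\ref{tab:summary}. For an accuracy $\eta\in(0,1)$, it uses (\ref{equ:params}) and Lemma~\ref{lem:sketch} with
\begin{align}
\gamma&=\frac{\eta^{3/2}}{20\kappa V}, & M&=\Big\lceil\frac{32n\kappa^2}{\eta^3}\Big\rceil, \nonumber\\
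\tau&=\frac{\gamma}{2L\sqrt n}, & \delta&=\frac{\eta}{4M(K+1)}. \nonumber
\end{align}
Given a bound $\Gamma\geq2$ on the data, it calls Lemma~\ref{lem:sampler} with this $\delta$ and with $\Theta=\kappa(\Gamma+\sqrt N)+\sqrt{4\kappa N/\delta}$.

\begin{table}[t]
\caption{Summary of a block with parameters $(R,\eta,\Gamma)$}
\label{tab:summary}
\centering
\begin{tabular}{|p{0.93\columnwidth}|}
\hline
Preprocessing: run Lemma~\ref{lem:algebra}. For each of $M$ independent copies,\\
\quad 1. draw $X_0,\ldots,X_K$ from (\ref{equ:chain}) by Lemma~\ref{lem:sampler};\\
\quad 2. draw $S_0,\ldots,S_K$;\\
\quad 3. store $B^T\nabla\psi(X_K)$ and, for $0\leq j<k\leq K$ and $0\leq k'\leq K$,\\
\qquad the matrices $C_kA_{k-1}\cdots A_{j+1}\Pi$ and $C_{k'}A_{k'-1}\cdots A_0B$.\\
\hline
Evaluation at $\zeta$: for each copy and for $k=0,\ldots,K$,\\
\quad 1. compute $C_kv_k$ from $\zeta,r_0,\ldots,r_{k-1}$ by (\ref{equ:linear});\\
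\quad 2. decode $\hat v_k$, and compute $r_k$ at the nodes where $\hat v_k\neq0$.\\
Return the average $g_I(\zeta)$ over the copies of\\
\qquad $B^T\nabla\psi(X_K)+B^T\Sigma_Kv_K+B^Tr_K$.\\
\hline
\end{tabular}
\end{table}

\begin{proposition}
\label{prop:summary}
Let Assumptions~\ref{ass:curv} and \ref{ass:lip} hold. An evaluation in Table~\ref{tab:summary} takes at most $\poly(n,\kappa,L,R,1/\eta,\log(|I|\Gamma))$ operations, and the preprocessing takes at most $|I|$ times such a number. For all fixed data with $\|\bar\omega_I\|\leq\Gamma$ and every fixed $\zeta$ with $\|\zeta\|\leq R$,
\begin{align}
\Pr\big(\|g_I(\zeta)-\nabla\Phi_I(\zeta)\|>\eta\big)\leq\eta. \nonumber
\end{align}
\end{proposition}
\begin{proof}
We first count operations. The quantities $M$, $K$ and the number of rows of $C_k$ are bounded by the stated polynomial. The preprocessing calls Lemma~\ref{lem:sampler} $M(K+1)$ times. Each stored row needs $O(K)$ multiplications by $\Pi$ and by block-diagonal matrices. During an evaluation, every nonzero entry of some $r_j$ selects one column of a stored matrix, and the number of such entries is at most $n$ times the length of the decoded list.

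Next we suppose that the chains follow (\ref{equ:chain}) exactly. For the analysis, we replace $\hat v_k$ by $v_k$ whenever the decoder violates (\ref{equ:decode}). By (\ref{equ:rhoacc}), the modified procedure always satisfies (\ref{equ:qacc}). Lemma~\ref{lem:shift} applies and gives $\|v_k\|\leq V$. Since $S_k$ is independent of $v_k$, the probability that any replacement occurs is at most $M(K+1)\delta=\eta/4$.

One copy of the modified procedure returns $B^T(\nabla\psi(X_K)+q_K)$. By (\ref{equ:qacc}) and Lemma~\ref{lem:shift}, this differs from $B^T\nabla\psi(X')$ by at most $\gamma V+4\kappa\gamma V\leq5\kappa\gamma V$ in root mean square. The vector $B^T\nabla\psi(X')$ has mean $\nabla\Phi(\zeta)$. It has at most $2n$ entries, each of variance at most $\kappa^2$ by Lemma~\ref{lem:known}(a). The average of $M$ independent copies therefore has root mean square error at most
\[5\kappa\gamma V+\kappa\sqrt{2n/M}\leq\eta^{3/2}/2.\]
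By Chebyshev's inequality, the error exceeds $\eta$ with probability at most $\eta/4$.

Finally, we account for the sampler. The first call in each copy has $x^\circ=\bar\omega$ and $c=0$. Under the prior, $E\nabla\psi(\omega_I)=0$ and $E\|\omega_I\|\leq\sqrt N$, so $\|\nabla\psi(\bar\omega)\|\leq\kappa(\Gamma+\sqrt N)\leq\Theta$. The other calls have $x^\circ=\tilde X_k$ and $c=1/h$. For the exact chain, Lemma~\ref{lem:known}(a) gives
\[E\|\Pi\nabla\psi(\tilde X_k)\|^2\leq2\kappa N+2\kappa^2hN\leq4\kappa N,\]
so the bound $\Theta$ fails with probability at most $\delta$. Coupling the calls one after another, the computed chains equal the exact chains except with probability $2M(K+1)\delta=\eta/2$. The three failure probabilities sum to $\eta$.
\end{proof}

\section{Filtering over the Growing Chain Graph}
\label{sec:filter}

In this section, we first compute an estimate from the summaries of a partition. We then schedule the preprocessing so that a short partition is available at every step. Two extensions follow.

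\subsection{Estimation from summaries}

Consider a partition of $[0,t)$ into at most $p$ dyadic blocks, and let $d=2np$. Let $g(\zeta)$ stack the vectors $g_{I_j}(\zeta_j)$. Let $\zeta^\circ$ be the point of $\cR$ of least norm, and let $P$ be the orthogonal projector onto the direction space of $\cR$. We run $M'$ Langevin chains for $K'$ steps,
\begin{align}
\zeta^0&=\zeta^\circ+\kappa^{-1/2}P\xi, \nonumber\\
\zeta^{k+1}&=\zeta^k-h'Pg(\zeta^k)+\sqrt{2h'}\,P\xi_k, \label{equ:outer}
\end{align}
with the same summaries and with independent standard Gaussian noise. The sample is $\tilde z_s=z_s(\zeta^{K'})$ for the first chain. Let $\hat\zeta$ be the average of the $M'$ final points if that average has norm at most $R_1$, and let $\hat\zeta=\zeta^\circ$ otherwise. The estimate is $\hat z_s=z_s(\hat\zeta)$.

The parameters are
\begin{align}
&M'=\lceil2d\kappa/\epsilon\rceil,\quad R_1^2=172\kappa d^2/\epsilon,\quad \beta=d^2/R_1^4, \nonumber\\
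&h'=\frac{\beta^2}{8M'd\kappa^2},\quad K'=\Big\lceil\frac1{h'}\log\frac{5\kappa dM'}{\beta^3}\Big\rceil, \nonumber\\
&R^2=\frac{28dM'K'}{\beta^2},\quad \eta=\frac{\beta}{pM'K'},\quad \Gamma^2=\frac{nt}{\beta}. \label{equ:outerparams}
\end{align}
Note that $M'$, $K'$, $R$, $1/\eta$ and $\Gamma^2/t$ are at most $\poly(n,p,\kappa,1/\epsilon)$. Also $R$, $1/\eta$ and $\Gamma$ are nondecreasing in $p$ and $t$.

\begin{proposition}
\label{prop:outer}
Let Assumptions~\ref{ass:curv} and \ref{ass:lip} hold. Suppose every block of the partition has a summary for which $R$, $1/\eta$ and $\Gamma$ are at least as large as in (\ref{equ:outerparams}). If $s$ is an endpoint of one of the blocks, then $\hat z_s$ and $\tilde z_s$ satisfy (\ref{equ:goal1}) and (\ref{equ:goal2}).
\end{proposition}
\begin{proof}
See Appendix~\ref{app:outer}.
\end{proof}

\subsection{Updating procedure}

The data of a dyadic block $I=[a,b)$ are complete at step $b$. We spread its preprocessing evenly over the steps $b,\ldots,b+|I|-1$, and call $I$ \emph{ready} at step $t$ if $b+|I|-1\leq t$. The filter is given in Table~\ref{tab:filter}.

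\begin{table}[t]
\caption{The filter at step $t$}
\label{tab:filter}
\centering
\begin{tabular}{|p{0.93\columnwidth}|}
\hline
1. Read $y_{t-1}$ and the matrices of node $t-1$.\\
2. For each dyadic block $I=[a,b)$ with $b\leq t<b+|I|$, carry out a fraction $1/|I|$ of the preprocessing in Table~\ref{tab:summary}. Use the values $(R,\eta,\Gamma)$ that (\ref{equ:outerparams}) gives for time $4b$ and $p=\lceil2\log_2(8b)\rceil$.\\
3. Partition $[0,t)$ into its maximal ready dyadic blocks.\\
4. Run (\ref{equ:outer}) with $p=\lceil2\log_2(2t)\rceil$, and output $\hat z_t$ and $\tilde z_t$.\\
\hline
\end{tabular}
\end{table}

\begin{theorem}
\label{thm:main}
Consider the model (\ref{equ:model}) with arbitrary matrices, let Assumptions~\ref{ass:curv} and \ref{ass:lip} hold, and let $\epsilon\in(0,1)$. At every step $t\geq1$, the filter in Table~\ref{tab:filter} performs at most
\[\poly(n,\kappa,L,1/\epsilon,\log2t)\]
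operations, and its outputs satisfy (\ref{equ:goal1}) and (\ref{equ:goal2}) with $s=t$. Its memory at step $t$ is at most $t$ times such a bound.
\end{theorem}
\begin{proof}
Every single node of $[0,t)$ is ready, and every dyadic sub-block of a ready block is ready. The maximal ready blocks therefore partition $[0,t)$.

Let $I=[a,b)$ be one of them. The dyadic block of length $2|I|$ that contains $I$ ends no later than $b+|I|$ and is not ready. Hence
\[t+1-3|I|<b\leq t+1-|I|.\]
Since $b$ is a multiple of $|I|$, the partition has at most two blocks of each length, and so at most $2\log_2(2t)$ blocks. The same inequality and $|I|\leq b$ give $t<4b$. The summary of $I$ is thus at least as accurate as Proposition~\ref{prop:outer} requires, which proves (\ref{equ:goal1}) and (\ref{equ:goal2}).

At step $t$, at most one block of each length is being preprocessed. All blocks in use have $b\leq t$. By Proposition~\ref{prop:summary}, line~2 of Table~\ref{tab:filter} obeys the stated bound. Line~4 makes at most $pM'K'$ evaluations of summaries and otherwise works in dimension $O(np)$. The memory is bounded by the total number of operations so far.
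\end{proof}

\begin{remark}
The operation count holds for every realization of the noise and of the random draws. The accuracy holds at each time separately, on average over measurements generated by the model.
\end{remark}

\subsection{Smoothing and rough Hessians}

The same summaries give access to all past states.

\begin{corollary}
Let Assumptions~\ref{ass:curv} and \ref{ass:lip} hold, and let a horizon $T$ be given. With $\poly(n,\kappa,L,1/\epsilon,\log2T)$ operations per step and per query, one can output $\hat z_s$ and $\tilde z_s$ satisfying (\ref{equ:goal1}) and (\ref{equ:goal2}) at step $t$, for any fixed $s\leq t\leq T$.
\end{corollary}
\begin{proof}
Build and keep all summaries, with the parameters for time $T$ and $p=\lceil3\log_2(2T)\rceil$. In the partition of Theorem~\ref{thm:main}, halve the block that contains $s$ until $s$ is an endpoint. This adds at most $\log_2T$ ready blocks, and Proposition~\ref{prop:outer} applies.
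\end{proof}

For the MMSE guarantee, Assumption~\ref{ass:lip} can be traded for access to slightly blurred densities. The filter then adds a simulated Gaussian system to the real one.

\begin{corollary}
\label{cor:dither}
Let only Assumption~\ref{ass:curv} hold, and let $\sigma^2=\epsilon/(6\kappa^3)$. Suppose that evaluating the log-density of $\omega_l+\sigma\xi_l$, or its first two derivatives, counts as one operation, where $\xi_l$ is an independent standard Gaussian vector. Then (\ref{equ:goal1}) can be achieved for $s=t$ at every step, with $\poly(n,\kappa,1/\epsilon,\log2t)$ operations at step $t$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:dither}.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

In this paper, we have studied causal estimation over a growing chain graph whose local functions are smooth and strongly convex rather than quadratic. For independent zero-mean noise with Lipschitz Hessians in $[1,\kappa]$, we have shown that the MMSE can be approached within any factor $1+\epsilon$, at a cost per step that is polynomial in $n$, $\kappa$, $L$ and $1/\epsilon$ and polylogarithmic in time. As for the Kalman filter, nothing is required of the system matrices.

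Several questions remain open. It would be useful to lower the degree of the polynomials and to analyze finite-precision arithmetic. We do not know whether nearly linear memory is necessary under our assumptions. Finally, an extension to log-concave noise with exponential tails would cover the Laplace and Huber models of robust filtering.

\appendices

\section{Proof for Lemma~\ref{lem:algebra}}
\label{app:algebra}

For a single node, all objects are found by linear algebra in dimension $O(n)$. Otherwise, let $I'=[a,c)$ and $I''=[c,b)$ be the halves of $I$, and suppose that they have been processed. Every element of $\cA_I$ has the form
\[(\bar\omega_{I'}+B_{I'}\zeta'+w',\ \bar\omega_{I''}+B_{I''}\zeta''+w'')\]
with $w'\in\cW_{I'}$ and $w''\in\cW_{I''}$. Such a vector steers $z_a$ to $z_b$ with the observed measurements if and only if
\[(z_a,z_c,\zeta')\in\cE_{I'}\quad\text{and}\quad(z_c,z_b,\zeta'')\in\cE_{I''}\]
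for some $z_c$. Dropping $\bar\omega_{I'}$ and $\bar\omega_{I''}$, and replacing the sets $\cE$ by their direction spaces, gives the same criterion for zero measurements. This describes $\cU_I$, and with $z_a=z_b=0$ it describes $\cW_I$. Neither description involves the data.

Consequently, apart from the free summand $\cW_{I'}\oplus\cW_{I''}$, the sets $\cA_I$, $\cU_I$ and $\cW_I$ are given by linear equations in the at most $4n$ orthonormal coordinates $(\zeta',\zeta'')$. In these coordinates, $\poly(n)$ operations yield $\bar\omega_I$, $B_I$, $\cE_I$ and an orthonormal basis of the orthogonal complement of $\cW_{I'}\oplus\cW_{I''}$ in $\cW_I$. Writing these vectors out on $I$ takes $|I|\,\poly(n)$ operations.

The union of the new basis vectors over all dyadic sub-blocks is an orthonormal basis of $\cW_I$. Each sub-block contributes at most $4n$ vectors, and there are $\log_2(2|I|)$ levels of total length $|I|$ each.

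\section{Proof for Lemma~\ref{lem:sampler}}
\label{app:sampler}

Let $d=\dim\cW_I\leq n|I|$. The case $d=0$ is trivial. We use the coordinates of Lemma~\ref{lem:algebra}, multiplied by $\sqrt{1+c}$. In them the potential $U$ satisfies $\Id\preceq\nabla^2U\preceq\kappa\,\Id$ and $\|\nabla U(x^\circ)\|\leq\Theta$. We start from $N(x^\circ,\Id/\kappa)$. By Lemma~\ref{lem:known}(c), the initial relative entropy is at most $\Lambda=\frac d2\log\kappa+\Theta^2/2$. By Lemma~\ref{lem:known}(d) and Pinsker's inequality, $\lceil\kappa d\log(2\Lambda/\delta^2)\rceil$ Gibbs updates leave a total variation error of at most $\delta/2$.

Consider one update, and let $u(\theta)$ be the restriction of $U$ to the chosen line, with the current point at $\theta=0$. Evaluating $u'$, or $u$ up to a constant, costs $\poly(n)$ times the length of the supporting sub-block. So does moving the current point. Since $1\leq u''\leq\kappa$, the minimizer of $u$ lies within $|u'(0)|$ of $0$. Bisection finds $\theta_0$ with $|u'(\theta_0)|\leq1$ in $O(\log(2+\kappa|u'(0)|))$ evaluations. We then sample exactly by rejection from the Gaussian envelope
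\[\exp\big(-u(\theta_0)-u'(\theta_0)(\theta-\theta_0)-(\theta-\theta_0)^2/2\big).\]
The acceptance probability is at least $(e\kappa)^{-1/2}$.

Every iterate has relative entropy at most $\Lambda$. By Lemma~\ref{lem:known}(a) and (b), it satisfies $E\|\nabla U\|^2\leq\kappa^2(4\Lambda+2d)$. We have $|u'(0)|\leq\|\nabla U\|$, and the chosen line is independent of the iterate. The expected cost of an update is therefore at most $\poly(n,\kappa,\log(|I|\Theta))$ times the average length of the supporting sub-blocks. By Lemma~\ref{lem:algebra}, this average is at most $4n|I|\log_2(2|I|)/d$.

The expected total cost is thus at most $|I|\,\poly(n,\kappa,\log(|I|\Theta/\delta))$. We stop the procedure after $2/\delta$ times this number of operations. By Markov's inequality, this changes the output with probability at most $\delta/2$.

\section{Proof for Lemma~\ref{lem:shift}}
\label{app:shift}

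The proof has three steps. Firstly, we bound $v_k$. Write $v_k=B\zeta+w_k$ with $w_k\in\cW$ and $w_0=0$. We have $\Delta(X_k,v_k)=\bar\Sigma v_k$, where $\bar\Sigma$ is an average of Hessians, so that $\Id\preceq\bar\Sigma\preceq\kappa\,\Id$. As $h\leq1/\kappa$ and $\gamma\leq1/2$,
\[\|w_{k+1}\|\leq(1-h)\|w_k\|+h\kappa R+\tfrac h2(R+\|w_k\|).\]
By induction $\|w_k\|\leq3\kappa R$, and so $\|v_k\|\leq V$. It follows that $\|q_k\|\leq2\kappa V$ and $\|v_{k+1}-v_k\|\leq2\kappa hV$.

Secondly, we bound $b_k=\Delta(X_{k+1},v_{k+1})-q_k$. Let $\Xi_k$ be the largest norm of a component of $X_{k+1}-X_k$ at a single node. Applying Assumption~\ref{ass:lip} at each node to $\Delta(x,v)=\int_0^1\nabla^2\psi(x+\theta v)v\,d\theta$ gives
\[\|\Delta(X_{k+1},v_k)-\Delta(X_k,v_k)\|\leq L\,\Xi_k\|v_k\|.\]
Together with the first step and (\ref{equ:qacc}), this yields
\[\|b_k\|\leq(2\kappa^2h+L\,\Xi_k+\gamma)V.\]
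Given $\tilde X_k$, the points $X_k$ and $X_{k+1}$ are independent draws from one distribution, whose potential has Hessian at least $\Id/h$. By Lemma~\ref{lem:known}(a), every scalar coordinate $\chi$ of their difference satisfies $Ee^{\theta\chi}\leq e^{h\theta^2}$ for all $\theta$. Averaging over $\theta\sim N(0,1/4h)$ gives $Ee^{\chi^2/8h}\leq\sqrt2$. Jensen's inequality then gives $E\max\chi^2\leq8h\log2N$, where the maximum runs over the $N$ coordinates. Hence $E\,\Xi_k^2\leq8nh\log2N$. By (\ref{equ:params}),
\begin{align}
(E\|b_k\|^2)^{1/2}\leq3\gamma V. \label{equ:bk}
\end{align}

Thirdly, we construct a stationary chain $X'_k\sim\mu^\zeta$ alongside $X_k$, and track $e_k=X'_k-X_k-v_k\in\cW$. We draw the independent random variables in the statement first. The law of $X_0+B\zeta$ has potential $\psi(\cdot-B\zeta)$ on $\cA^\zeta$. By Lemma~\ref{lem:known}(b), we can couple it with $X'_0\sim\mu^\zeta$ so that $(E\|e_0\|^2)^{1/2}\leq\kappa R$.

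Given the construction up to index $k$, the vector $v_{k+1}$ is determined. We draw $\xi_k$ and put $\tilde X'_k=X'_k+\sqrt h\,\Pi\xi_k$. We then draw $X_{k+1}\sim Q^0(\cdot|\tilde X_k)$ and $X'_{k+1}\sim Q^\zeta(\cdot|\tilde X'_k)$ such that the pair $(X_{k+1}+v_{k+1},X'_{k+1})$ is conditionally $W_2$-optimal. This preserves the law of (\ref{equ:chain}), and $X'_{k+1}\sim\mu^\zeta$.

The conditional laws of the two members of the pair have the following potentials on $\cA^\zeta$:
\begin{align}
U'(x)&=\psi(x-v_{k+1})+\|x-v_{k+1}-\tilde X_k\|^2/2h, \nonumber\\
U(x)&=\psi(x)+\|x-\tilde X'_k\|^2/2h. \nonumber
\end{align}
Since $\tilde X'_k-\tilde X_k=v_k+e_k$, at $x=X_{k+1}+v_{k+1}$ we have
\begin{align}
\nabla U-\nabla U'&=\Pi\Delta(X_{k+1},v_{k+1})+\frac{v_{k+1}-v_k-e_k}{h} \nonumber\\
&=\Pi b_k-e_k/h. \nonumber
\end{align}
We apply Lemma~\ref{lem:known}(b) conditionally with $\lambda=1+1/h$, and take expectations. Minkowski's inequality and (\ref{equ:bk}) give
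\[(E\|e_{k+1}\|^2)^{1/2}\leq\frac{(E\|e_k\|^2)^{1/2}+3h\gamma V}{1+h}.\]
Since $(1+h)^{-K}\leq e^{-hK/2}\leq\gamma$, we obtain $(E\|e_K\|^2)^{1/2}\leq\gamma\kappa R+3\gamma V\leq4\gamma V$. The claim holds with $X'=X'_K$.

\section{Proof for Lemma~\ref{lem:sketch}}
\label{app:sketch}

Write the indices with $\ell=\lceil\log_2(2N)\rceil$ binary digits. Assign to each index, independently, a uniform sign and one of $m=\lceil16\ell V^4/(\delta\tau^4)\rceil$ buckets chosen uniformly. For every bucket, digit position and digit value, one row of $S$ forms the signed sum of the matching entries of $v$. Each bucket proposes one candidate index, by choosing at each position the digit value whose sum is larger in modulus. Proposals that are not valid indices are discarded.

At most $V^2/\tau^2$ indices have $|v_i|>\tau$. For such an $i$, the other entries contribute a term of mean zero and variance at most $V^2/m$ to each of the $2\ell$ sums of its bucket. If all these terms are smaller than $\tau/2$ in modulus, then $i$ is proposed. By Chebyshev's inequality, all such $i$ are proposed except with probability $8\ell V^4/(m\tau^4)\leq\delta/2$.

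The remaining rows of $S$ are the signed bucket sums of a second, independent assignment with $m'=\lceil32mV^2/(\delta\tau^2)\rceil$ buckets. For a candidate $i$, let $\tilde v_i$ be its sign times the sum of its bucket. Then $\tilde v_i-v_i$ has mean zero and variance at most $V^2/m'$. Thus $|\tilde v_i-v_i|\leq\tau/4$ for all candidates, except with probability $\delta/2$.

Set $\hat v_i=\tilde v_i$ for the candidates with $|\tilde v_i|\geq\tau/2$, and $\hat v_i=0$ for all other indices. Suppose that neither exception occurs. A retained index has $|v_i|\geq\tau/4$, and so $|\hat v_i|\leq2|v_i|$. Every other index has $|v_i|\leq\tau$. This gives (\ref{equ:decode}).

\section{Proof for Proposition~\ref{prop:outer}}
\label{app:outer}

Let $\bar\zeta=E[\zeta|y]\in\cR$. We call the data \emph{good} if $\|\bar\zeta\|^2\leq d/\beta$ and $\|\bar\omega_{I_j}\|\leq\Gamma$ for all $j$. We have $\|\bar\omega_{I_j}\|\leq\|\omega\|$ and $E\|\omega\|^2\leq nt$. By Lemma~\ref{lem:reduced}(c) and Markov's inequality, the data are good with probability at least $1-2\beta$. We fix good data for the next two steps.

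Firstly, we consider the \emph{ideal} chains, which follow (\ref{equ:outer}) with $\nabla\Phi$ in place of $g$. Let $\zeta^\star$ minimize $\Phi$ on $\cR$. We have $\|\zeta^\circ\|\leq\|\bar\zeta\|\leq\sqrt{d/\beta}$. By (\ref{equ:hessPhi}) and Lemma~\ref{lem:known}(a), $\|\zeta^\star\|\leq\|\bar\zeta\|+\sqrt d\leq2\sqrt{d/\beta}$. By Lemma~\ref{lem:known}(c), the initial relative entropy with respect to $\nu$ is at most $5\kappa d/\beta$. By Lemma~\ref{lem:known}(e), it is at most $2\beta^2/M'$ after $K'$ steps. By Pinsker's inequality, the $M'$ final points are jointly within $\beta$ of $\nu^{\otimes M'}$ in total variation.

The ideal chains also satisfy
\[E\|\zeta^{k+1}-\zeta^\star\|^2\leq(1-h')E\|\zeta^k-\zeta^\star\|^2+2h'd.\]
Hence $E\|\zeta^k-\zeta^\star\|^2\leq10d/\beta$ and $E\|\zeta^k\|^2\leq28d/\beta$. All $M'K'$ points at which the gradient is evaluated thus lie in the ball of radius $R$, except with probability $\beta$.

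Secondly, we compare the actual chains with the ideal ones. Call a point \emph{bad} if $\|g-\nabla\Phi\|>\eta\sqrt p$ there. The ideal chains are independent of the summaries. By Proposition~\ref{prop:summary}, they evaluate the gradient at a bad point with probability at most $\beta+M'K'p\eta=2\beta$.

Let the \emph{hybrid} chains use $\nabla\Phi$ at bad points and $g$ elsewhere. Given the summaries, the transition laws of the ideal and hybrid chains are Gaussian, with covariance $2h'P$ and with means at most $h'\eta\sqrt p$ apart. By the chain rule, the relative entropy between the two sets of trajectories is at most $M'K'h'p\eta^2/4\leq\beta^2$. Their total variation distance is therefore at most $\beta$, and the hybrid chains meet a bad point with probability at most $3\beta$. When driven by the same noise, the actual and hybrid chains agree unless this happens.

For good data, the actual final points are thus within $3\beta+\beta+\beta$ of $\nu^{\otimes M'}$. Averaged over all data, the distance is at most $7\beta\leq\epsilon$. With Lemma~\ref{lem:reduced}(a) and (b), this proves (\ref{equ:goal2}).

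Thirdly, we bound the error of $\hat\zeta$. We couple the final points with $M'$ exact posterior samples that are independent given $y$, so that they agree with probability at least $1-7\beta$. Let $\zeta'$ be the average of the exact samples. Then $E\|\zeta'-\bar\zeta\|^2\leq d/M'$. By Jensen's inequality and Lemma~\ref{lem:reduced}(c), both $E\|\zeta'\|^4$ and $E\|\bar\zeta\|^4$ are at most $5d^2$. Hence
\[\Pr(\hat\zeta\neq\zeta')\leq7\beta+5d^2/R_1^4=12\beta.\]
We always have $\|\hat\zeta-\bar\zeta\|\leq R_1+2\|\bar\zeta\|$. The Cauchy--Schwarz inequality gives
\begin{align}
E\|\hat\zeta-\bar\zeta\|^2&\leq\frac d{M'}+24R_1^2\beta+8\sqrt{60d^2\beta} \nonumber\\
&\leq\frac d{M'}+\frac{86d^2}{R_1^2}\leq\frac\epsilon\kappa. \nonumber
\end{align}

Finally, $E[z_s|y]=z_s(\bar\zeta)$, and $\hat z_s$ is independent of $z_s$ given $y$. The error covariance of $\hat z_s$ is therefore $D^\star_{s|t}+E[uu^T]$, where $u=z_s(\hat\zeta)-z_s(\bar\zeta)$. By Lemma~\ref{lem:reduced}(b) and (\ref{equ:sandwich}),
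\[E[uu^T]\preceq(\epsilon/\kappa)D_{s|t}\preceq\epsilon D^\star_{s|t}.\]
This proves (\ref{equ:goal1}).

\section{Proof for Corollary~\ref{cor:dither}}
\label{app:dither}

The filter simulates (\ref{equ:model}) with noise $\sigma\xi_l$, and adds the simulated measurements to the real ones. The sums $(z',y')$ of the real and simulated states and measurements follow (\ref{equ:model}) with noise $\omega_l+\sigma\xi_l$. We estimate $z'_t$ from $y'$ and subtract the simulated state, which leaves the estimation error unchanged.

We first check the assumptions. Let $\psi^\sigma_l$ be the negative log-density of $\omega_l+\sigma\xi_l$. Given that this sum equals $x$, the potential of $\omega_l$ has Hessian between $(1+\sigma^{-2})\Id$ and $(\kappa+\sigma^{-2})\Id$. We have
\[\nabla^2\psi_l^\sigma(x)=\sigma^{-2}\Id-\sigma^{-4}\Cov(\omega_l|x),\]
and the third derivative of $\psi_l^\sigma$ is $-\sigma^{-6}$ times the conditional third central moment. By Lemma~\ref{lem:known}(a), the eigenvalues of $\nabla^2\psi^\sigma_l$ lie in $[1/(1+\sigma^2),\kappa/(1+\kappa\sigma^2)]$, and the third derivative has norm $O(\sigma^{-3})$. After division of the noise by $\sqrt{1+\sigma^2}$, both assumptions hold with $L=O(\sigma^{-3})$.

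Next we compare the optimal errors. Fix a vector $u$ and let $\alpha=P_\cK Z_t^Tu$, so that $\|\alpha\|^2=u^TD_{t|t}u$. Observing $y$ is equivalent to observing $\chi=(\Id-P_\cK)\omega$. Observing $y'$ is equivalent to observing $\chi'=\chi+\sigma(\Id-P_\cK)\xi$. Up to a function of $\chi'$, we have $u^Tz'_t=\alpha^T\omega+\sigma\alpha^T\xi$, and $\alpha^T\xi$ is independent of $(\omega,\chi')$.

Let $f(\chi)=E[\alpha^T\omega|\chi]$. By Lemma~\ref{lem:known}(b), applied to the conditional laws of $P_\cK\omega$, the function $f$ is $\kappa\|\alpha\|$-Lipschitz. The law of $\chi$ is log-concave. Given $\chi'$, its potential therefore has Hessian at least $\sigma^{-2}\Id$, and $\Var(f(\chi)|\chi')\leq\sigma^2\kappa^2\|\alpha\|^2$. Since $\omega$ and $\chi'$ are independent given $\chi$,
\begin{align}
E\Var(u^Tz'_t|y')&=u^TD^\star_{t|t}u+E\Var(f(\chi)|\chi')+\sigma^2\|\alpha\|^2 \nonumber\\
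&\leq u^TD^\star_{t|t}u+2\sigma^2\kappa^2u^TD_{t|t}u \nonumber\\
&\leq(1+\epsilon/3)\,u^TD^\star_{t|t}u, \nonumber
\end{align}
where the last step uses (\ref{equ:sandwich}). Applying Theorem~\ref{thm:main} to $(z',y')$ with accuracy $\epsilon/3$ gives the factor $(1+\epsilon/3)^2\leq1+\epsilon$.

\end{document}
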